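# A SHORT PROOF OF ARGYROS'S SEMILOCAL THEOREM FOR NEWTON-LIKE METHODS UNDER HÖLDER CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Argyros's 2003 semilocal convergence theorem for Newton-like methods under Hölder and center-Hölder conditions. One invariant triangle controls the majorizing sequence under all three of his sets of hypotheses, and one mean value estimate settles uniqueness. We make explicit his tacit assumptions that the rate $q$ is less than $1$ and that the denominators in the statement do not vanish. His first uniqueness condition turns out to be unnecessary. His second uniqueness assertion is false as printed, because of a wrong exponent. We give a counterexample and prove a stronger form of the corrected assertion.

**Keywords:** Newton-like method, Banach space, majorizing sequence, invariant region, Hölder continuity, uniqueness ball.

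## 1. Introduction

Let $X$ and $Y$ be Banach spaces, and let $F\colon D\subseteq X\to Y$ be Fréchet-differentiable. A Newton-like method for the equation

$$F(x)=0 \tag{1}$$

replaces $F'(x)$ by a bounded linear approximation $A(x)\in L(X,Y)$ and computes

$$x_{n+1}=x_n-A(x_n)^{-1}F(x_n)\qquad(n\geqslant0). \tag{2}$$

Dennis [5] and Yamamoto [11] proved semilocal convergence theorems for (2) under Lipschitz conditions. Argyros [1, Theorem 2] proved one under Hölder and center-Hölder conditions, and that theorem is our subject.

The proof in [1] starts with two results on a scalar majorizing sequence. They use a simultaneous induction on three inequalities, a second induction for boundedness, and estimates of geometric sums. Uniqueness is then treated by comparing every iterate with a second solution. Later work handles similar sequences through auxiliary families of "recurrent functions" (see, for example, [3]). The simplified proofs in [4], [6], [8] concern Kantorovich's theorem for Newton's method and do not cover the theorem of [1].

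The proof below is simpler in three respects:

(1) the scalar analysis reduces to the invariance of one triangle, with no geometric sums or auxiliary families of functions;

(2) the more delicate Lipschitz hypotheses are handled by evaluating an affine function at the three vertices;

(3) both uniqueness assertions, the second in corrected form, follow from one estimate that does not involve the iterates.

Several ingredients are classical. The passage from the scalar sequence to $\{x_n\}$ is the usual majorant argument [7], [8], [10], as it is in [1]. Invariant regions for Newton's method, and the normalization we use, appear in Ferreira and Svaiter [6]; the nondiscrete induction of Potra and Pták [9] is a related idea. Our triangle is suggested by the error bound in the contraction principle, and the map used for uniqueness is that of the modified Newton method [7].

We use only two standard facts without proof.

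*Banach lemma.* If $S\in L(X,X)$ and $\|I-S\|\leqslant1-c$ with $c>0$, then $S$ is invertible and $\|S^{-1}\|\leqslant1/c$.

*Mean value inequality.* If $g\colon[0,1]\to X$ is differentiable and $\|g'(s)\|\leqslant\varphi(s)$ with $\varphi$ continuous, then $\|g(1)-g(0)\|\leqslant\int_0^1\varphi(s)\,ds$.

## 2. Semilocal Convergence Analysis of Newton-like Methods

Fix $K,M,L,\ell,\mu,\eta\geqslant0$, exponents $\lambda_1,\lambda_2,\lambda_3\in[0,1]$, and $\delta\in[0,2)$. For $t,d\geqslant0$ put

$$a(t)=1-\ell-Lt^{\lambda_3},\qquad \omega(t,d)=\frac{K}{1+\lambda_1}d^{\lambda_1}+Mt^{\lambda_2}+\mu, \tag{3}$$

where $0^0=1$. Thus $a$ is constant or strictly decreasing, and in each variable $\omega$ is constant or strictly increasing. Written in terms of its increments $d_n$, the majorizing sequence of [1] is

$$t_0=0,\quad d_0=\eta,\qquad t_{n+1}=t_n+d_n,\quad d_{n+1}=\frac{\omega(t_n,d_n)}{a(t_{n+1})}\,d_n. \tag{4}$$

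Set $q=\delta/(1+\lambda_1)$ and $T=\eta/(1-q)$. We assume

$$q<1,\qquad a(\eta)\neq0. \tag{5}$$

Both assumptions are tacit in [1], where $T$ is a finite non-negative bound for $\{t_n\}$ and $a(\eta)$ is the first denominator in (4).

We first treat the scalar sequence.

**Theorem 1.** *Suppose that (5) holds, that $a(T)\geqslant0$, and that one of the following conditions is satisfied:*

(C1) $\ \omega(T,\eta)\leqslant q\,a(T)$;

(C2) $\ \lambda_1=\lambda_2=\lambda_3=1$, $\ \omega(T,\eta)\leqslant q\,a(\eta)$, *and* $\ 2q^2L\leqslant(1-q)K$.

*Then on the triangle*

$$\Delta=\{(t,d):\ t\geqslant0,\ d\geqslant0,\ (1-q)t+d\leqslant\eta\} \tag{6}$$

*we have*

$$\omega(t,d)\leqslant q\,a(t+d). \tag{7}$$

*The sequence (4) is well defined, and $(t_n,d_n)\in\Delta$, $a(t_n)>0$ and $d_{n+1}\leqslant qd_n$ for all $n$. In particular, $\{t_n\}$ is non-decreasing and has a limit $t^*\leqslant T$.*

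**Proof.** The vertices of $\Delta$ are $(0,0)$, $(0,\eta)$ and $(T,0)$. On $\Delta$ we have

$$d\leqslant\eta,\qquad t+d\leqslant\eta+qt\leqslant\eta+qT=T. \tag{8}$$

Under (C1), monotonicity now gives (7). Under (C2), the function $h(t,d)=\omega(T,d)-q\,a(t+d)$ is affine, and

$$h(0,0)\leqslant h(0,\eta)\leqslant0,\qquad h(T,0)=h(0,\eta)+\Big(\frac{q^2L}{1-q}-\frac K2\Big)\eta\leqslant0.$$

So $h\leqslant0$ on $\Delta$, which again gives (7).

We have $(t_0,d_0)\in\Delta$ and $a(0)\geqslant a(\eta)>0$. Suppose that $(t_n,d_n)\in\Delta$ and $a(t_n)>0$. By (8), $a(t_{n+1})\geqslant a(T)\geqslant0$. If $a(t_{n+1})$ were zero, then $a$ would be strictly decreasing, with $t_{n+1}=T$, $t_n<T$ and $\eta<T$. The last inequality forces $q>0$, so $t_{n+1}\leqslant\eta+qt_n<T$, a contradiction.

Hence $a(t_{n+1})>0$, and (7) gives $0\leqslant d_{n+1}\leqslant qd_n$. Therefore

$$(1-q)t_{n+1}+d_{n+1}\leqslant(1-q)t_n+d_n\leqslant\eta,$$

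that is, $(t_{n+1},d_{n+1})\in\Delta$. ∎

**Remark 1.** Theorem 1 covers each of the three sets of scalar hypotheses allowed in [1, Theorem 2]. All three contain $a(T)\geqslant0$, which is condition (4) or (17) there.

- The main hypothesis of [1, Theorem 1] is
$$K\eta^{\lambda_1}+(1+\lambda_1)(MT^{\lambda_2}+\mu)+(\ell+LT^{\lambda_3})\delta\leqslant\delta.$$
Divided by $1+\lambda_1$, this is (C1).

- In [1, Proposition 1′] all exponents equal $1$, and the hypotheses include
$$\Big(K+L\delta+\frac{4M}{2-\delta}\Big)\eta+\delta\ell+2\mu\leqslant\delta,\qquad\frac{\delta^2L}{2-\delta}\leqslant K.$$
Since $\delta=2q$, these are the two inequalities of (C2).

- In [1, Proposition 1] the second of these inequalities is replaced by $L\leqslant K$ and $\delta\leqslant1$. These imply it, because then $2q^2\leqslant\frac12\leqslant1-q$.

We now come to the main theorem. Open and closed balls are denoted by $U(x,r)$ and $\overline U(x,r)$.

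**Theorem 2.** *Let $F\colon D\subseteq X\to Y$ be Fréchet-differentiable, let $D_0\subseteq D$ be open and convex, let $x_0\in D_0$, and let $A\colon D_0\to L(X,Y)$. Suppose that:*

(a) *$A(x_0)$ has a bounded inverse, and for all $x,y\in D_0$*

$$\|A(x_0)^{-1}F(x_0)\|\leqslant\eta, \tag{9}$$

$$\|A(x_0)^{-1}[F'(x)-F'(y)]\|\leqslant K\|x-y\|^{\lambda_1}, \tag{10}$$

$$\|A(x_0)^{-1}[F'(x)-A(x)]\|\leqslant M\|x-x_0\|^{\lambda_2}+\mu, \tag{11}$$

$$\|A(x_0)^{-1}[A(x)-A(x_0)]\|\leqslant L\|x-x_0\|^{\lambda_3}+\ell; \tag{12}$$

(b) *the parameters satisfy the hypotheses of Theorem 1;*

(c) *the ball $B=\overline U(x_0,t^*)$ lies in $D_0$.*

*Then the iterates (2) exist, stay in $B$, and converge to a solution $x^*\in B$ of (1), with*

$$\|x_{n+1}-x_n\|\leqslant t_{n+1}-t_n,\qquad\|x_n-x^*\|\leqslant t^*-t_n\qquad(n\geqslant0). \tag{13}$$

*If $a(t^*)\neq0$, then $x^*$ is the only solution in $B$. In that case it is also the only solution in $U(x_0,R)\cap D_0$ for every $R>t^*$ such that*

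$$\omega(t^*,R-t^*)\leqslant a(t^*). \tag{14}$$

**Proof.** Multiplying $F$ and $A$ on the left by $A(x_0)^{-1}$ changes neither the solutions nor the iterates. So we may take $Y=X$ and $A(x_0)=I$.

*Convergence.* We show by induction that

$$\|x_n-x_0\|\leqslant t_n,\qquad A(x_n)\text{ is invertible},\qquad\|x_{n+1}-x_n\|\leqslant d_n. \tag{15}$$

For $n=0$ this is contained in (a). If (15) holds for $n$, then $\|x_{n+1}-x_0\|\leqslant t_{n+1}$, so $x_{n+1}\in B$. By (12) and the Banach lemma, $A(x_{n+1})$ has an inverse of norm at most $1/a(t_{n+1})$. By (10) and (11), for $0\leqslant s\leqslant1$,

$$\|F'(x_n+s(x_{n+1}-x_n))-A(x_n)\|\leqslant K(sd_n)^{\lambda_1}+Mt_n^{\lambda_2}+\mu.$$

Hence (2) and the mean value inequality give

$$\begin{aligned}\|F(x_{n+1})\|&=\|F(x_{n+1})-F(x_n)-A(x_n)(x_{n+1}-x_n)\|\\&\leqslant\omega(t_n,d_n)\,d_n=a(t_{n+1})\,d_{n+1}.\end{aligned} \tag{16}$$

Thus $\|x_{n+2}-x_{n+1}\|\leqslant d_{n+1}$, and (15) holds for $n+1$.

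It follows that $\|x_m-x_n\|\leqslant t_m-t_n$ for $m\geqslant n$. So $\{x_n\}$ converges to some $x^*\in B$, and (13) holds. Since $a\leqslant1$ and $d_n\to0$, (16) yields $F(x^*)=0$.

*Uniqueness.* Let $a(t^*)\neq0$, so that $a(t^*)>0$, and let $y\in D_0$ be a solution other than $x^*$. Put $\rho=\max\{0,\|y-x_0\|-t^*\}$, and choose $p\in B$ on the segment from $x_0$ to $y$ with $\|y-p\|=\rho$. For $0\leqslant s\leqslant1$, the points

$$z=x^*+s(y-x^*)\in D_0,\qquad w=x^*+s(p-x^*)\in B$$

are at distance $s\rho$. By (10)–(12),

$$\begin{aligned}\|I-F'(z)\|&\leqslant\|I-A(w)\|+\|A(w)-F'(w)\|+\|F'(w)-F'(z)\|\\&\leqslant1-a(t^*)+M(t^*)^{\lambda_2}+\mu+K(s\rho)^{\lambda_1}.\end{aligned}$$

The map $x\mapsto x-F(x)$ fixes both $x^*$ and $y$. So the mean value inequality, divided by $\|y-x^*\|$, gives $1\leqslant1-a(t^*)+\omega(t^*,\rho)$. Together with (7) at the point $(t^*,0)\in\Delta$, this shows that

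$$\omega(t^*,0)\leqslant q\,a(t^*)<a(t^*)\leqslant\omega(t^*,\rho). \tag{17}$$

Hence $\rho>0$, that is, $y\notin B$. By (17), the function $\omega(t^*,\cdot)$ is not constant, so it is strictly increasing. If (14) holds, then (17) gives $\rho\geqslant R-t^*$, that is, $\|y-x_0\|\geqslant R$. ∎

The convergence assertions and the bounds (13) are exactly those of [1, Theorem 2]. The next remark compares the uniqueness assertions.

**Remark 2.** Both uniqueness conditions of [1], numbered (30) and (31) there, have $a(t^*)$ as a denominator, so both presuppose $a(t^*)\neq0$. The first is a further inequality imposed to obtain uniqueness in $B$. Theorem 2 shows that it can be dropped.

The second concerns a ball $U(x_0,R)\subseteq D_0$ with $R>t^*$. With the denominator cleared, it reads

$$\frac{K}{1+\lambda_1}(R+t^*)^{1+\lambda_1}+M(t^*)^{\lambda_2}+\mu\leqslant a(t^*). \tag{18}$$

The exponent $1+\lambda_1$ should be $\lambda_1$: in the last line of [1, (38)], a factor $\|y^*-x_k\|$ is taken out without lowering the exponent. The corrected condition is $\omega(t^*,R+t^*)\leqslant a(t^*)$, and it implies (14). The printed condition (18) also implies (14) whenever $R+t^*\geqslant1$. In general, however, (18) does not imply uniqueness.

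**Example 1.** Take $X=Y=D_0=\mathbf R$, $x_0=0$, $A=F'$, and

$$F(x)=x-\frac92x^2-\frac1{24}.$$

The solutions are $\frac1{18}$ and $\frac16$. Hypothesis (a) holds with all exponents equal to $1$ and

$$K=L=9,\qquad M=\mu=\ell=0,\qquad\eta=\tfrac1{24}.$$

For $\delta=1$ we have $T=\frac1{12}$, $a(T)=\frac14$ and $(K+L)\eta=\frac34$. So the hypotheses of [1, Proposition 1] hold, and hence so do those of Theorem 1.

Since $F'(x)=1-9x$ and $F(x_{n+1})=-\frac92(x_{n+1}-x_n)^2$, we have $x_n=t_n$. Thus $t^*$ is a solution not exceeding $T$, so $t^*=\frac1{18}$ and $a(t^*)=\frac12$.

Condition (18) holds for $R=\frac5{18}$, yet $U(0,\frac5{18})$ contains both solutions. Condition (14) says $R\leqslant\frac16$, which gives exactly the largest open ball of uniqueness about $x_0$.

**Remark 3.** Conditions (C1) and (C2) were used only to obtain (7). When all exponents equal $1$, inequality (7) is itself affine and can be tested directly at the vertices of $\Delta$.

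For instance, consider Newton's method with $M=\mu=\ell=0$, $K>0$ and $0<L\eta<1$, and choose $q=1-L\eta$. Then (5) holds and $a(T)=0$. Only the vertex $(0,\eta)$ imposes a condition, namely $K\eta\leqslant2(1-L\eta)^2$, or equivalently

$$\Big(K+4L+\sqrt{K^2+8KL}\Big)\eta\leqslant4.$$

This is a known later refinement (see [2]) of the condition $(K+L)\eta\leqslant1$ in [1]. The same triangle therefore proves convergence under it as well.
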